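# Deterministic Euclidean smoothing and depth-independent bounds on local Lipschitz constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layer-by-layer Lipschitz bounds are always valid, but their looseness compounds with depth. Gaussian smoothing is insensitive to depth, but it is evaluated by sampling, so its certificates can be wrong. We construct a deterministic polynomial-time substitute for Gaussian smoothing. Fix $\alpha>0$. For any network $f:\mathbb R^n\to\mathbb R^m$ and radius $\epsilon$, polynomially many evaluations of $f$ within distance $\epsilon$ of a nominal input give the exact value of a smoothed function, together with a bound on its local Lipschitz constant. The bound always holds on a Euclidean ball of radius $\Omega(\epsilon/n^{1/2+\alpha})$. Earlier deterministic smoothing gives radius of order $\epsilon/n$, and we prove that the exponent $1/2$ is optimal for black-box methods. After a random change of coordinates, which cannot affect validity, the expected bound is $O(n^\alpha\sqrt m)$ times the true Lipschitz constant of $f$ on the $\epsilon$-ball, at any depth. The construction also gives a noise-resistant rounding of $\mathbb R^n$ with the guarantee of Kindler, O'Donnell, Rao and Wigderson, up to a constant, in time $n^{1+o(1)}$ instead of exponential time.

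## 1 Introduction

### 1.1 Introduction

Avant and Morgansen [1] bound the local Lipschitz constant of an affine-ReLU layer and multiply these bounds along a network. The result is guaranteed, and it can be computed for large networks. They name the loss incurred across many layers as the main remaining problem.

That loss cannot in general be removed while the network is left unchanged, because approximating the Lipschitz constant is NP-hard already for three layers [10]. One can instead replace the network by a local average of itself. A Gaussian average has a Lipschitz bound that does not involve depth. However, it is an $n$-dimensional integral, and estimating it gives up the certainty that motivates analytical bounds.

We show that a local average with nearly the same Lipschitz constant can be supported on polynomially many points, and that the points and their weights can be found deterministically. The weights come from $\lceil\log_2 n\rceil$ stages built around small affine-ReLU functions. Each stage is almost non-expansive, so multiplying their Lipschitz constants loses very little.

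### 1.2 Related work

Bounds for a given network include the local bounds of [1, 2], semidefinite relaxations [9], and exact branch and bound [21]. Another approach constrains the architecture so that a Lipschitz bound holds by design; see [22] for a survey.

Randomized smoothing [6, 14] applies to any network. With noise of typical length $\epsilon$, it certifies a Euclidean radius of order $\epsilon/\sqrt n$, with a probability of error. Levine and Feizi [15] made smoothing deterministic for the 1-norm. In the Euclidean norm their method gives radius of order $\epsilon/n$. We know of no earlier deterministic polynomial-time black-box method with a smaller exponent. Our use of quantiles for unbounded outputs follows median smoothing [5].

Random partitions of Euclidean space with the optimal $\sqrt n$ loss appear in [4]. Building on Raz [20], Kindler, O'Donnell, Rao and Wigderson [13] round $\mathbb R^n$ to $\mathbb Z^n$ so that $x$ and $x'$ are separated with probability $O(\|x-x'\|)$. Their procedure takes exponential time. The lack of efficient partitions of this quality is a known obstacle in replicable statistics [12].

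Several of our ingredients have earlier sources. Square roots of product distributions are used in [13, 20]. Merging and thinning along a tree is the pattern of divide-and-conquer particle methods [16]. Our thinning is a continuous form of threshold sampling [8], spread over many scales in the manner of entanglement embezzlement [7]. Repairing failures by local averaging goes back to von Neumann [19].

### 1.3 Contributions

Our main result is a deterministic smoothing scheme of size $n^{O(W)}$ whose Lipschitz constant is within a factor $O(n^{74/W^2})$ of the Gaussian one (Theorem 1). It gives local Lipschitz bounds at any depth (Theorems 2 and 3), with the optimal exponent in the radius (Theorem 4). A randomized version gives the rounding of [13] in almost linear time (Theorem 5).

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean norm, $B(x,\epsilon)$ for a closed ball, $\mathrm{TV}$ for total variation distance, and $\operatorname{avg}$ for a uniform average over a finite set. The non-negative part of the unit ball of $\mathbb R^M$ is $\mathcal B_+^M$. The projection $\Pi(v)=v/\max(1,\|v\|)$ is 1-Lipschitz. Running times count real arithmetic operations, comparisons, floors and square roots. Section 6.2 treats finite precision.

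Throughout, $n\ge2$, the parameter $W\ge8$ is a power of two, and
$$\eta=W^{-2},\qquad R=2W4^W,\qquad \kappa=(1-25\eta)^{-1/2}.$$
Note that $\kappa^2\le\min(2,e^{50\eta})$.

## 2 Lipschitz constants & smoothing

### 2.1 Local Lipschitz constants

For $f:\mathbb R^n\to\mathbb R^m$, the local Lipschitz constant of [1] is
$$L_f(x_0,\epsilon)=\sup_{0<\|x-x_0\|\le\epsilon}\frac{\|f(x)-f(x_0)\|}{\|x-x_0\|}.$$
We write $L_f^*(x_0,\epsilon)$ for the ordinary Lipschitz constant of $f$ on $B(x_0,\epsilon)$, in which both points vary. Thus $L_f\le L_f^*$.

### 2.2 Smoothing schemes

A *smoothing scheme with constant $\Lambda$* assigns to each $x\in\mathbb R^n$ a probability distribution $\mu_x$ on $\{c\in\mathbb Z^n:\|c-x\|_\infty<1\}$, such that
$$\mathrm{TV}(\mu_x,\mu_{x'})\le\Lambda\|x-x'\|\quad\text{for all }x,x'. \tag{1}$$
For every $f$ with values in $[0,1]$, the function $x\mapsto\mathbb E_{c\sim\mu_x}f(c)$ is then $\Lambda$-Lipschitz. Standard Gaussian noise moves a point by a comparable distance and has constant $1/\sqrt{2\pi}$.

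We work with square roots of probabilities. If $\|\psi\|,\|\psi'\|\le1$, then Cauchy–Schwarz gives
$$\sum_i|\psi_i^2-\psi_i'^2|\le2\|\psi-\psi'\|. \tag{2}$$

### 2.3 Naive and intractable schemes

The naive scheme, essentially that of [15], is the law of $\lfloor x+t\mathbf 1\rfloor$ for $t$ uniform in $[0,1)$. It has at most $n+1$ points. Two inputs are separated with probability at most $\|x-x'\|_1$, so it has constant $\sqrt n$.

The intractable scheme gives $c$ the probability $\prod_i\cos^2(\pi(c_i-x_i)/2)$. Its square root is a tensor product of unit vectors moving at speed $\pi/2$, so by (2) it has constant $\pi/2$. It has up to $2^n$ points.

We imitate the second scheme by joining blocks of coordinates in pairs and discarding most combinations after each join. The difficulty is to discard them continuously while losing only a factor $1+O(\eta)$ in the Lipschitz constant.

## 3 Spiral, selection & product functions

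### 3.1 The spiral function

For $j\in\mathbb Z$, let $w_j$ be proportional to $\operatorname{relu}(W-|j-W|)$, with $\sum_jw_j^2=1$. For $t\ge0$ define
$$\gamma_k(t)=\int_0^t w_{k+\lfloor\log_2u\rfloor}\,du,\qquad \gamma(t)=(\gamma_k(t))_{k\in\mathbb Z}.$$
Each $\gamma_k$ is a linear combination of $2W$ ReLUs. The curve $\gamma$ turns so slowly that it is almost as far from the origin as it is long.

**Lemma 1.** *The map $\gamma$ is 1-Lipschitz, and $(1-18\eta)t^2\le\|\gamma(t)\|^2\le t^2$. Also, $0\le\gamma_k\le2^{2W-k}$, and $\gamma_k(t)=0$ for $t\le2^{1-k}$.*

Appendix A.1 contains this proof and the others omitted from the main text.

### 3.2 Selection functions

A selection function keeps at most one coordinate of its input. On average over a small set of seeds, it nearly preserves length and is nearly non-expansive.

**Lemma 2.** *For each $M$ there are explicit Lipschitz functions $\sigma_1,\dots,\sigma_S:\mathcal B_+^M\to[0,R/2]$, where $S\le(M2^W)^{O(1)}$ is a perfect square. Wherever $\sigma_s(p)>0$ there is a locally constant winner $\iota_s(p)\in\{1,\dots,M\}$ with $p_{\iota_s(p)}>0$. For all $p,p'$ and $i$,*

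*(a)* $\operatorname{avg}_s(\sigma_s(p)-\sigma_s(p'))^2\le(1+\eta)\|p-p'\|^2$,

*(b)* $\operatorname{avg}_s\sigma_s(p)^2\ge\|p\|^2-20\eta$,

*(c)* $\operatorname{avg}_s\sigma_s(p)^2\,\mathbf 1[\iota_s(p)=i]\le p_i^2$.

Each $\sigma_s$ consists of two affine-ReLU layers followed by a sum. It is essential that the height $R/2$ does not depend on $M$.

### 3.3 The product function

For $A\in\mathcal B_+^D$ write $A=\|A\|\hat A$, with $\hat A$ a non-negative unit vector. Define
$$A*B=\operatorname{relu}\big(\min(\|A\|,\|B\|)-\eta\big)\,\hat A\otimes\hat B\ \in\mathcal B_+^{D^2}.$$

**Lemma 3.** $\|A*B-A'*B'\|^2\le\|A-A'\|^2+\|B-B'\|^2$.

*Proof.* Let $\tau,\tau'$ be the norms of the two products, and put $s=\langle\hat A,\hat A'\rangle$ and $t=\langle\hat B,\hat B'\rangle$. The left side equals $(\tau-\tau')^2+2\tau\tau'(1-st)$. We have
$$(\tau-\tau')^2\le(\|A\|-\|A'\|)^2+(\|B\|-\|B'\|)^2,\qquad 1-st\le(1-s)+(1-t).$$
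Also, $\tau\tau'$ is at most both $\|A\|\|A'\|$ and $\|B\|\|B'\|$. Now use $\|A-A'\|^2=(\|A\|-\|A'\|)^2+2\|A\|\|A'\|(1-s)$ and the same identity for $B$. ∎

## 4 Populations

### 4.1 Labelled amplitudes

A *population* on $\mathbb R^n$ is a list of $N$ Lipschitz *amplitudes* $a_j:\mathbb R^n\to[0,R]$, where $N$ is a perfect square. Each has a *label* $c_j:\{a_j>0\}\to\mathbb Z^n$, which is locally constant and satisfies $\|c_j(x)-x\|_\infty<1$. Define
$$\mathcal M(x)=\operatorname{avg}_j a_j(x)^2,\qquad \mathcal D(x,x')=\operatorname{avg}_j\big(a_j(x)-a_j(x')\big)^2,$$
$$\mathcal V(x)=\min_{\theta}\ \operatorname{avg}_j a_j(x)^2\big(\|c_j(x)-x\|^2-\theta\big)^2.$$
Terms with $a_j(x)=0$ count as zero.

Let $\Psi(x)$ be the vector, indexed by pairs $(j,c)$, with entry $a_j(x)/\sqrt N$ at $(j,c_j(x))$ and zeros elsewhere. Then $\|\Psi(x)\|^2=\mathcal M(x)$. A label can change only where its amplitude vanishes, so controlling the amplitudes controls $\Psi$.

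**Lemma 4.** *If $x_t=(1-t)x+tx'$, then*
$$\|\Psi(x)-\Psi(x')\|^2\le\int_0^1\operatorname{avg}_j\Big(\frac{d}{dt}a_j(x_t)\Big)^2dt.$$

*Proof.* Let $\ell_j=\int_0^1|\frac d{dt}a_j(x_t)|\,dt$. If $a_j>0$ on the whole segment, its label is constant there, and $|a_j(x)-a_j(x')|\le\ell_j$. Otherwise $a_j(x)+a_j(x')\le\ell_j$. In both cases the $j$th block of $\Psi(x)-\Psi(x')$ has norm at most $\ell_j/\sqrt N$. Apply Cauchy–Schwarz and sum over $j$. ∎

### 4.2 Merging

We now turn a population on $\mathbb R^n$ into one on $\mathbb R^{2n}$. Many amplitudes vanish at any given input, so we first pool them in groups, most of which have nearly the average mass.

For every perfect square $N$ there is an explicit 8-regular multigraph on $N$ vertices whose nontrivial eigenvalues are at most $5\sqrt2$ in absolute value [11, Theorem 8.2]. A power of it has degree $D=2^{O(W)}$, independent of $N$, and has the following property. If $u_1,\dots,u_D$ are the neighbors of $u$, then every $v\in\mathbb R^N$ with mean zero satisfies
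$$\operatorname{avg}_u\big(\operatorname{avg}_i v_{u_i}\big)^2\le\lambda^2\operatorname{avg}_jv_j^2,\qquad\lambda=\eta^2/R^2. \tag{3}$$

Take Lemma 2 with $M=D^2$, so that $S=2^{O(W)}$. For $x,y\in\mathbb R^n$ define
$$A_u(x)=\Pi\Big(\frac{\kappa}{\sqrt D}\big(a_{u_1}(x),\dots,a_{u_D}(x)\big)\Big),\qquad a'_{u,s}(x,y)=\kappa\,\sigma_s\big(A_u(x)*A_u(y)\big).$$
If this amplitude is positive and the winner is $(i,i')$, then $a_{u_i}(x)$ and $a_{u_{i'}}(y)$ are positive. We assign the label $(c_{u_i}(x),c_{u_{i'}}(y))$, which is locally constant. Since $a'_{u,s}\le R$, we obtain a population of size $NS$.

**Lemma 5.** *With $\beta=e^{51\eta}$, the merged population satisfies:*

*(a)* $\mathcal D'\big((x,y),(x',y')\big)\le\beta^2\big(\mathcal D(x,x')+\mathcal D(y,y')\big)$.

*(b) If $\mathcal M(x)\ge1$ and $\mathcal M(y)\ge1$, then $\mathcal M'(x,y)\ge1+\eta$.*

*(c)* $\mathcal V'(x,y)\le\beta^2\big(\mathcal V(x)+\mathcal V(y)\big)$.

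## 5 Upper bounds

### 5.1 A deterministic smoothing scheme

**Theorem 1.** *There is a smoothing scheme on $\mathbb R^n$ with constant*
$$\Lambda=5n^{74/W^2}$$
*for which the points and weights of $\mu_x$ can be listed deterministically in $n^{O(W)}$ operations. For $c\sim\mu_x$, the law of $c-x$ depends only on $x$ modulo $2\mathbb Z^n$, and $\operatorname{Var}\|c-x\|\le\Lambda^2$.*

Thus $\Lambda=O(n^\alpha)$ is achieved in time $n^{O(1/\sqrt\alpha)}$ for any $0<\alpha\le1$. A bounded $\Lambda$ is achieved in time $n^{O(\sqrt{\log n})}$.

*Proof.* On $\mathbb R$, take the amplitude $2\operatorname{dist}(x,2\mathbb Z+1)$, labelled by the nearest even integer, and the amplitude $2\operatorname{dist}(x,2\mathbb Z)$, labelled by the nearest odd integer. List each twice, so that $N=4$. With $t=\operatorname{dist}(x,\mathbb Z)$, we have $\mathcal M=2(t^2+(1-t)^2)\ge1$ and $\mathcal D\le4|x-x'|^2$. Choosing $\theta=t^2$ gives $\mathcal V\le4t^2$.

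Merge $k=\lceil\log_2n\rceil$ times. Set the surplus input coordinates to zero, which forces their labels to be zero. Since $2\beta^k\le\Lambda$, Lemma 5 gives, for all $x,x'$,
$$\mathcal M(x)\ge1,\qquad\mathcal D(x,x')\le\Lambda^2\|x-x'\|^2,\qquad\mathcal V(x)\le\Lambda^2\operatorname{dist}(x,\mathbb Z^n)^2.$$

Let $\mu_x$ be the law of $c_j(x)$ when $j$ has probability proportional to $a_j(x)^2$. By Lemma 4, $\Psi$ is $\Lambda$-Lipschitz, and hence so is $\Psi/\|\Psi\|=\Pi\Psi$. Inequality (2) gives (1) for the law of the pair $(j,c_j)$. Forgetting $j$ cannot increase total variation.

For the variance, let $\theta\ge0$ attain $\mathcal V(x)$, and put $\rho=\|c-x\|\ge\operatorname{dist}(x,\mathbb Z^n)$. If $x\in\mathbb Z^n$, then $\rho=0$. Otherwise,
$$\mathbb E(\rho-\sqrt\theta)^2\le\frac{\mathbb E(\rho^2-\theta)^2}{\operatorname{dist}(x,\mathbb Z^n)^2}\le\Lambda^2.$$

Periodicity is inherited from the first population. Finally, there are $O(n)$ blocks of coordinates, each with at most $4S^k=n^{O(W)}$ amplitudes, and each amplitude takes $2^{O(W)}$ operations. ∎

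### 5.2 Bounds for entire networks

Fix $\epsilon>0$ and a *frame*, consisting of an orthogonal matrix $P$ and a shift $\xi\in\mathbb R^n$. The choice $(I,0)$ is allowed. Put
$$h=\frac{\epsilon}{\sqrt n},\qquad r=\frac{h}{8\Lambda}=\frac{\epsilon}{40\,n^{1/2+74/W^2}}.$$
Let $\nu_x$ be the law of $z=hP^T(c-\xi)$, where $c\sim\mu_{Px/h+\xi}$. It is supported in $B(x,\epsilon)$, and $\mathrm{TV}(\nu_x,\nu_{x'})\le\Lambda\|x-x'\|/h$.

For any $f:\mathbb R^n\to\mathbb R^m$, define the quantiles
$$q_i(x,t)=\min\{y:\Pr_{z\sim\nu_x}[f_i(z)\le y]\ge t\}.$$
The smoothed function $g$ and its bound $U$ are
$$g_i(x)=2\int_{1/4}^{3/4}q_i(x,t)\,dt,\qquad U(x)=\frac{2\Lambda}{h}\|\Delta(x)\|,\qquad \Delta_i(x)=q_i(x,\tfrac78)-q_i(x,\tfrac18).$$
Both are computed exactly by sorting the same $n^{O(W)}$ values of $f$.

**Theorem 2.** *For every $f$, every frame and every $x_0$,*
$$L_g^*(x_0,r)\le U(x_0)\le\frac{\epsilon}{r}L_f(x_0,\epsilon),\qquad\|g(x_0)-f(x_0)\|\le\sqrt2\,\epsilon L_f(x_0,\epsilon).$$

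In particular, let $f$ be the one-hot decision of a classifier that is constant on $B(x_0,\epsilon)$. Then $U(x_0)=0$, which proves that $g$ makes the same decision throughout $B(x_0,r)$.

*Proof.* Fix $i$. Let $F_x$ be the distribution function of $f_i(z)$ under $\nu_x$, and let $\phi(t)=\min(1,\operatorname{relu}(2t-\frac12))$. The number $g_i(x)$ is the mean of the law with distribution function $\phi\circ F_x$, so
$$g_i(x)-g_i(x')=\int\big(\phi(F_{x'}(y))-\phi(F_x(y))\big)\,dy.$$
For $x,x'\in B(x_0,r)$, both $F_x$ and $F_{x'}$ are within $1/8$ of $F_{x_0}$. The integrand therefore vanishes outside $[q_i(x_0,\frac18),q_i(x_0,\frac78)]$. Inside, its magnitude is at most $2\Lambda\|x-x'\|/h$. Summing squares over $i$ gives $L_g^*\le U$.

Next, for any $v\in\mathbb R^m$ and $z\sim\nu_{x_0}$, we claim that
$$\|\Delta(x_0)\|^2\le16\,\mathbb E\|f(z)-v\|^2,\qquad\|g(x_0)-v\|^2\le2\,\mathbb E\|f(z)-v\|^2. \tag{4}$$
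Indeed, $\mathbb E(f_i(z)-v_i)^2=\int_0^1(q_i(x_0,t)-v_i)^2dt$. The two outer eighths of the interval contribute at least
$$\tfrac18\operatorname{relu}\big(v_i-q_i(x_0,\tfrac18)\big)^2+\tfrac18\operatorname{relu}\big(q_i(x_0,\tfrac78)-v_i\big)^2\ge\tfrac1{16}\Delta_i(x_0)^2.$$
By Jensen's inequality, the middle half contributes at least $\frac12(g_i(x_0)-v_i)^2$. This proves (4). Taking $v=f(x_0)$ and using $\|f(z)-v\|\le\epsilon L_f(x_0,\epsilon)$ gives the remaining claims. ∎

The factor $\epsilon/r$ allows for a network chosen to defeat the frame. For a random frame and few outputs, most of this factor disappears. The bound is still valid for every outcome.

**Theorem 3.** *Fix $x_0$ and a Borel measurable $f$. Let $P$ be uniform on the orthogonal group, and let $\xi$ be independent and uniform in $[0,2)^n$.*

*(a) We have*
$$\sqrt{\mathbb E\,U(x_0)^2}\le8\Lambda\sqrt{2m+\Lambda^2}\;L_f^*(x_0,\epsilon).$$

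*(b) Suppose that on every sphere about $x_0$ of radius at most $\epsilon$, the function $f$ equals $v$ outside a fraction $\delta$ of the sphere. Then, with probability at least $1-8\delta$, we have $U(x_0)=0$ and $g=v$ on $B(x_0,r)$.*

If $W^2\ge148/\alpha$, the factor in (a) is $O(n^\alpha\sqrt m)$. Part (b) shows that robustness of $f$ to random noise is enough, as it is for randomized smoothing.

*Proof.* Let $\tilde x=Px_0/h+\xi$. Its class modulo $2\mathbb Z^n$ is independent of $P$. Condition on this class, which fixes the law of $c-\tilde x$. Given also $c-\tilde x$, the point
$$z=x_0+hP^T(c-\tilde x)$$
is uniform on the sphere about $x_0$ of radius $\rho=h\|c-\tilde x\|<\epsilon$.

For (a), write $L^*=L_f^*(x_0,\epsilon)$, which we may assume is finite. Let $\bar f(\rho)$ be the mean of $f$ on the sphere of radius $\rho$. It is $L^*$-Lipschitz in $\rho$. The Poincaré inequality on the sphere bounds the variance of each $f_i$ there by $\rho^2L^{*2}/(n-1)\le2h^2L^{*2}$. Theorem 1 gives $\operatorname{Var}\rho\le h^2\Lambda^2$. With $v=\bar f(\mathbb E\rho)$, we obtain
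$$\mathbb E\|f(z)-v\|^2=\mathbb E\|f(z)-\bar f(\rho)\|^2+\mathbb E\|\bar f(\rho)-v\|^2\le(2m+\Lambda^2)h^2L^{*2}.$$
Now apply (4) and remove the conditioning.

For (b), the expectation of $\nu_{x_0}(f\ne v)$ is at most $\delta$. By Markov's inequality, this mass is below $1/8$ with probability at least $1-8\delta$. In that event $q_i(x_0,t)=v_i$ for all $t\in[\frac18,\frac78]$, and Theorem 2 completes the proof. ∎

### 5.3 Optimality of the radius

Consider any rule that associates a classifier $g_f$ with each $f:\mathbb R^n\to\{0,1,2\}$. A *black-box certifier* receives $x$, makes at most $Q$ deterministic adaptive queries to $f$, and then announces a label or abstains. Its queries lie in a fixed countable set and depend measurably on $x$. We require two properties:

- If it announces $\ell$, then $g_f=\ell$ on $B(x,r)$.
- If $f=\ell$ on $B(x,\epsilon)$, then it announces $\ell$.

Theorem 2 provides such a certifier.

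**Theorem 4.** *For any $0<r\le\epsilon$, every black-box certifier has*
$$Q\ge\tfrac14\exp\Big(\frac{nr^2}{32\epsilon^2}\Big).$$

Polynomially many queries therefore force $r=O(\epsilon\sqrt{\log n/n})$, even for methods that do not use smoothing.

## 6 Computation

### 6.1 Rounding in almost linear time

If a guarantee is needed only for each fixed pair of inputs, we can subsample the population after every merge. This stops its growth and makes $W\approx\sqrt{\log n}$ affordable.

**Theorem 5.** *There is a random map $\mathcal R:\mathbb R^n\to\mathbb Z^n$, which can be sampled and evaluated in $n\,2^{O(\sqrt{\log n})}$ operations, such that $\|\mathcal R(x)-x\|_\infty<1$ always, and*
$$\Pr[\mathcal R(x)\ne\mathcal R(x')]\le28\,\|x-x'\|\quad\text{for all }x,x'.$$

### 6.2 Finite precision and ReLU networks

The smoothed function can itself be implemented by a ReLU network of polynomial size.

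**Proposition 1.** *Let $f$ be a ReLU network with rational parameters, let $h$ be rational, and use the frame $(I,0)$. For every $k$, a ReLU network within $2^{-k}$ of $g$ in each coordinate on $[0,1]^n$ can be constructed deterministically. The bit complexity is polynomial in $n^W$, $k$, and the description lengths of $f$ and $h$.*

## 7 Conclusion

Euclidean smoothing can be carried out deterministically, in polynomial time, with a dimension exponent arbitrarily close to the optimal $1/2$. This gives always-valid local Lipschitz bounds whose quality does not depend on depth.

There are two limitations. The bounds concern the smoothed function $g$, rather than $f$. Also, the polynomial in Theorem 1 has a very large degree, so we make no claim of practicality. We have not determined whether a bounded $\Lambda$ is achievable in deterministic polynomial time.

## 8 Broader Impact

These results are theoretical. They remove sampling error from one kind of robustness certificate. A system relying on such a certificate would have to deploy $g$, and the certificate does not show that its predictions are correct.

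## A Appendix

### A.1 Proofs

**Proof of Lemma 1.** The vector $v(u)=(w_{k+\lfloor\log_2u\rfloor})_k$ has norm 1, and $\gamma(t)=\int_0^tv(u)\,du$. Hence $\gamma$ is 1-Lipschitz and $\|\gamma(t)\|\le t$. The $k$th coordinate of $v(u)$ lies in $[0,1]$ and vanishes unless $2^{1-k}\le u<2^{2W-k}$. This gives the claims about $\gamma_k$.

Since $\sum_{|i|<W}(W-|i|)^2=(2W^3+W)/3$, we have $\sum_j(w_{j+1}-w_j)^2\le3\eta$. Let $u$ be uniform in $(0,t)$, and put $J=\lfloor\log_2t\rfloor-\lfloor\log_2u\rfloor$. Then $\|v(u)-v(t)\|^2\le3\eta J^2$. For $j\ge1$ we have $\Pr[J\ge j]\le2^{1-j}$, so $\mathbb EJ^2\le\sum_{j\ge1}(2j-1)2^{1-j}=6$. Therefore
$$\|\gamma(t)\|\ge\langle\gamma(t),v(t)\rangle=t\Big(1-\tfrac12\mathbb E\|v(u)-v(t)\|^2\Big)\ge(1-9\eta)t.$$
Squaring gives the lower bound. ∎

---

**Proof of Lemma 2.** Put $K=2W+\lceil\log_2(MW)\rceil$. Let $\mathbb F$ be the field with $W^24^K$ elements, and identify $1,\dots,M$ with distinct elements of it. For $1\le k\le K$, assign *level* $k$ to $4^{K-k}$ field elements, and assign level 0 to the rest.

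A seed is a pair $s=(s_1,s_2)\in\mathbb F^2$, so $S=|\mathbb F|^2$. Let $k_i$ be the level of $s_1i+s_2$. For a uniform seed, the $k_i$ are pairwise independent, and $\Pr[k_i=k]=\eta4^{-k}$ for $1\le k\le K$. Define
$$b_i(p)=W2^{k_i}\gamma_{k_i}(p_i),\qquad\sigma_s(p)=\sum_i\operatorname{relu}\Big(b_i-\sum_{j\ne i}b_j\Big).$$
At most one summand is positive, and its index is the winner. The winner is locally constant and has $b_i>0$, so $p_i>0$. Lemma 1 gives $\sigma_s\le\max_ib_i\le W4^W$.

The functions $\gamma_k$ with $k\le0$ vanish on $[0,1]$. Lemma 1 therefore gives
$$\mathbb E\,b_i(p)^2=\sum_{k\le K}\gamma_k(p_i)^2\le p_i^2,\qquad\mathbb E\big(b_i(p)-b_i(p')\big)^2\le(p_i-p_i')^2,$$
$$\Pr[b_i(p)>0]\le\sum_{k:\,2^{1-k}<p_i}\eta4^{-k}\le\eta p_i^2/3.$$
Part (c) follows, since $\sigma_s\le b_i$ when $i$ wins.

If $X_i\ge0$ are pairwise independent and $\sum_i\Pr[X_i>0]\le\theta$, then Cauchy–Schwarz gives
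$$\mathbb E\sum_{i\ne j}X_iX_j\le\Big(\sum_i\mathbb EX_i\Big)^2\le\theta\sum_i\mathbb EX_i^2. \tag{5}$$

For (a), note that $\sigma_s$ is also the maximum of its summands. Hence $|\sigma_s(p)-\sigma_s(p')|\le\sum_iX_i$, where $X_i=|b_i(p)-b_i(p')|$. Apply (5) with $\theta=2\eta/3$.

For (b), the omitted levels contribute at most $M\sum_{k>K}4^{2W-k}\le\eta$. Thus
$$\|p\|^2-19\eta\le\sum_i\mathbb Eb_i^2\le1.$$
Since $\operatorname{relu}(b-t)^2\ge b^2-2bt$ for $b,t\ge0$, we have $\sigma_s^2\ge\sum_ib_i^2-2\sum_{i\ne j}b_ib_j$. Apply (5) with $X_i=b_i$ and $\theta=\eta/3$. ∎

---

**Proof of Lemma 5.** Note that $\kappa^4(1+\eta)\le\beta^2$.

(a) Every vertex occurs $D$ times in the lists of neighbors, and $\Pi$ is 1-Lipschitz. Hence
$$\operatorname{avg}_u\|A_u(x)-A_u(x')\|^2\le\kappa^2\mathcal D(x,x').$$
The same holds for $y,y'$. Apply Lemma 3 and then Lemma 2(a).

(b) Apply (3) to $v_j=a_j(x)^2-\mathcal M(x)$. By Chebyshev's inequality, the fraction of vertices with $\operatorname{avg}_ia_{u_i}(x)^2<1-\eta$ is at most $\lambda^2R^4/\eta^2\le\eta$. All other vertices have $\|A_u(x)\|=1$. The same holds at $y$, so
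$$\operatorname{avg}_u\|A_u(x)*A_u(y)\|^2\ge(1-2\eta)(1-\eta)^2\ge1-4\eta.$$
Lemma 2(b) now gives $\mathcal M'\ge\kappa^2(1-24\eta)\ge1+\eta$.

(c) Let $\theta_x,\theta_y$ attain $\mathcal V(x),\mathcal V(y)$. Put $\phi_j=\|c_j(x)-x\|^2-\theta_x$ and $\chi_j=\|c_j(y)-y\|^2-\theta_y$, with value zero where the label is undefined. Minimality gives
$$\operatorname{avg}_ja_j(x)^2\phi_j=\operatorname{avg}_ja_j(y)^2\chi_j=0.$$
Write $A=A_u(x)$, $B=A_u(y)$ and $\tau=\|A*B\|$. Using $\theta_x+\theta_y$ in the definition of $\mathcal V'$, Lemma 2(c) gives
$$\mathcal V'(x,y)\le\kappa^2\operatorname{avg}_u\frac{\tau^2}{\|A\|^2\|B\|^2}\sum_{i,i'}A_i^2B_{i'}^2\,(\phi_{u_i}+\chi_{u_{i'}})^2,$$
where vertices with $\tau=0$ contribute zero.

Expand the square. Since $\tau\le\min(\|A\|,\|B\|)$, the two squared terms contribute at most $\kappa^2(\mathcal V(x)+\mathcal V(y))$ to the average.

If $\tau>0$, both norms exceed $\eta$, so the fraction is at most $\eta^{-2}$. The cross term is therefore at most $\eta^{-2}(X_u^2+Y_u^2)$, where $X_u=\sum_iA_i^2\phi_{u_i}$ and $Y_u=\sum_iB_i^2\chi_{u_i}$. Since $\Pi$ only shrinks its argument by a scalar,
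$$|X_u|\le\kappa^2\big|\operatorname{avg}_ia_{u_i}(x)^2\phi_{u_i}\big|.$$
Inequality (3) then gives $\operatorname{avg}_uX_u^2\le\kappa^4\lambda^2R^2\mathcal V(x)\le\kappa^2\eta^3\mathcal V(x)$, and likewise for $Y_u$. Altogether, $\mathcal V'\le\kappa^4(1+\eta)(\mathcal V(x)+\mathcal V(y))$. ∎

---

**Proof of Theorem 4.** For $\ell\in\{0,1\}$, let $f_{x,\ell}$ equal $\ell$ on $B(x,\epsilon)$ and 2 elsewhere. Let $Z(x)$ be the set of points of $B(x,2\epsilon)$ that are queried at $x$ on $f_{x,0}$ or on $f_{x,1}$. Then $|Z(x)|\le2Q$.

Suppose $\|x-x'\|\le r$. The runs on $(x,f_{x,0})$ and $(x',f_{x',1})$ announce 0 and 1. They must share a query on which the two functions differ. Otherwise one function $f$ would be consistent with both runs, and $g_f(x)$ would equal both 0 and 1. The shared query lies in $B(x,\epsilon)\cup B(x',\epsilon)$, and hence in $Z(x)\cap Z(x')$.

Let $\Omega$ be a large ball, and put $E_z=\{x\in\Omega:z\in Z(x)\}\subseteq B(z,2\epsilon)$. Let $u$ be uniform on the sphere of radius $r$ about the origin. Writing $|\cdot|$ for volume, we have
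$$\sum_z|E_z|\le2Q|\Omega|,\qquad\sum_z\mathbb E|E_z\cap(E_z-u)|\ge\mathbb E|\Omega\cap(\Omega-u)|.$$
The substitution $(x,u)\mapsto(x+u,-u)$ exchanges the endpoints of a step, so
$$\mathbb E|E_z\cap(E_z-u)|\le2\int_{E_z}\Pr\big[\|x+u-z\|\le\|x-z\|\big]\,dx.$$
This event requires the cosine between $u$ and $z-x$ to be at least $r/(4\epsilon)$. A spherical cap on which the cosine is at least $t$ has measure at most $e^{-nt^2/2}$ [3, Lemma 2.2]. Therefore
$$\mathbb E|\Omega\cap(\Omega-u)|\le4Q\,e^{-nr^2/(32\epsilon^2)}|\Omega|.$$
Divide by $|\Omega|$ and let its radius tend to infinity. ∎

---

**Proof of Theorem 5.** By padding, assume that $n$ is a power of two. Let $W$ be the least power of two with $W\ge8\sqrt{\log_2n}$. Let $N$ be the least power of four with $N\ge R^4\eta^{-2}\ln n$.

Start from the one-dimensional population of Theorem 1, repeated to size $N$. After each merge, keep $N$ independent uniform samples from the $NS$ new members. Only these members are evaluated, and labels are stored as pointers to the winning pair. The total cost is $nN2^{O(W)}=n2^{O(\sqrt{\log n})}$.

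Sampling preserves $\mathcal D$ in expectation. Since $2\beta^{\log_2n}\le4.5$, Lemma 5(a) gives $\mathbb E\,\mathcal D(x,x')\le4.5^2\|x-x'\|^2$. Lemma 4, with Fatou's lemma applied to the difference quotients, then gives
$$\mathbb E\|\Psi(x)-\Psi(x')\|\le4.5\|x-x'\|. \tag{6}$$

Fix $x$. If both halves of a block have $\mathcal M\ge1$, then by Lemma 5(b) and Hoeffding's inequality the block has $\mathcal M<1$ with conditional probability at most $e^{-2N\eta^2/R^4}\le n^{-2}$. There are $n-1$ merged blocks, so $\Pr[\mathcal M(x)<1]\le1/n$.

Let $\psi(x)=\Pi\Psi(x)$. For $1\le j\le N$, let $\pi_j(x)$ be the squared norm of its $j$th block, and let $\pi_0(x)=1-\|\psi(x)\|^2$. Draw independent standard exponentials $e_0,\dots,e_N$ and a uniform $t\in[0,1)$. As in [18], let $J(x)$ minimize $e_j/\pi_j(x)$, so that $J(x)$ has law $\pi(x)$. Set
$$\mathcal R(x)=\begin{cases}c_{J(x)}(x)&\text{if }J(x)\ge1,\\ \lfloor x+t\mathbf 1\rfloor&\text{if }J(x)=0.\end{cases}$$

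Condition on the population, use primes for values at $x'$, and put $\delta=\|\psi-\psi'\|$. By (2), $T:=\mathrm{TV}(\pi,\pi')\le2\delta$. Also by (2), the members whose labels differ at $x$ and $x'$ have total $\pi$-probability at most $2\delta$. When $\pi_j\pi_j'>0$,
$$\Pr[J=J'=j]=\frac1{\sum_i\max(\pi_i/\pi_j,\ \pi_i'/\pi_j')}\ge\frac{\min(\pi_j,\pi_j')}{1+T}.$$
Summing over $j$ gives $\Pr[J\ne J']\le2T\le4\delta$. Apart from the case $J=J'=0$, the outputs therefore differ with probability at most $6\delta$. By (6), this has expectation at most $27\|x-x'\|$.

The case $J=J'=0$ requires $\mathcal M(x)<1$, and $t$ is independent of it. It contributes at most $\|x-x'\|_1/n\le\|x-x'\|$. ∎

### A.2 Implementation by a ReLU network

**Proof of Proposition 1.** We first evaluate $g$ at rational points. Each amplitude is a $2^{O(W)}$-Lipschitz function of the previous amplitudes in the maximum norm. It can be evaluated to any accuracy in polynomial time, since every norm that must be divided by is at least $\eta$. Computing each stage to $k'$ bits therefore gives all amplitudes within $2^{-k'}n^{O(W)}$.

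If a member has amplitude $a$, its winner leads by at least $a/\kappa$, and the two members supplying its label have amplitudes at least $a2^{-O(W)}$. By induction, its label is computed correctly whenever $a\ge2^{-k'}n^{CW}$, for an absolute constant $C$. Since $\mathcal M\ge1$, we obtain $\nu_x$ within total variation $2^{-k'}n^{O(W)}$.

On the relevant bounded region, $\|f\|_\infty\le2^{\mathrm{poly}}$, where the polynomial is in the parameters of the proposition. The integral formula in the proof of Theorem 2 then shows that $g$ is $2^{\mathrm{poly}}$-Lipschitz on $[0,1]^n$. It also shows that $g$ can be computed to $k+1$ bits at rational points in polynomial time, and hence by a polynomial-size Boolean circuit.

To handle real inputs we use a median of shifted copies, in the spirit of [17]. Choose a mesh $\tau=2^{-\mathrm{poly}}$ such that $g$ varies by at most $2^{-k-1}$ on each grid cell meeting $[0,1]^n$. Consider the $2n+1$ grids shifted by $j\tau\mathbf 1/(2n+1)$, for $0\le j\le2n$. Each coordinate of $x$ is within $\tau/(4n+3)$ of a grid value for at most one $j$. At least $n+1$ grids are therefore this far from $x$ in every coordinate.

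For each grid, extract the binary digits of the cell of $x$ using steep ramps in place of threshold functions, and simulate the circuit with ReLU gates. On the $n+1$ good grids the digits are exact, so the output is within $2^{-k}$ of $g(x)$. The coordinatewise median of all $2n+1$ outputs is then also within $2^{-k}$. A sorting network of minima and maxima computes this median with polynomially many ReLUs. ∎
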